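\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumerate,hyperref}

\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\arc}{\mathrm{Arc}}
\newcommand{\ho}{h_{\mathrm{o}}}
\newcommand{\he}{h_{\mathrm{e}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bph}{\boldsymbol{\varphi}}
\newcommand{\tF}{\widetilde{\boldsymbol{F}}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Necessary and Sufficient Certificates for Synchronization of Identical All-to-All Kuramoto Oscillators on Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$ identical, all-to-all coupled phase oscillators whose coupling function has $L$ harmonics, with positive amplitudes and phase lags of modulus less than $\pi/2$. We ask for the longest arc from which every initial condition synchronizes. Its length is shown to equal the smallest gap of a locked state in which one oscillator is detached from all the others. This holds for every $d$ when $L\le2$, and for any $L$ once $d$ reaches an explicit threshold depending on the coupling function. In these cases, synchronization on a closed arc is equivalent to the feasibility of a semidefinite program in two $L\times L$ matrices, whatever the number of oscillators. For every $L\ge3$ and $d\ge3$ we construct a coupling function for which the formula fails. A hierarchy of larger semidefinite programs, with no a priori degree bound, gives a necessary and sufficient certificate for all $d$ and $L$.
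\end{abstract}

\section{Introduction}\label{sec:intro}

Interacting rhythms often settle into a common motion, as clocks, fireflies and electrical generators do~\cite{pikovsky,dorfler2014}. Linearization tells us whether this motion survives very small disturbances. In practice one also wants to know how far the oscillators can be spread before they may fail to return to it.

The Kuramoto model~\cite{kuramoto} is the standard setting for this question. With sinusoidal coupling, identical oscillators synchronize from any open half-circle~\cite{ha2010,dorfler2011}. Behind this fact is the contraction property of consensus systems~\cite{lin2007}, which applies on any arc within which every pair of oscillators attracts. A single harmonic with a phase lag can be treated by diameter estimates and by constants of motion~\cite{ha2018,watanabe}. A second harmonic already brings cluster states and heteroclinic cycles~\cite{hansel,ashwin2016}. For general coupling functions, synchronization from almost all initial conditions has been certified with Lyapunov densities~\cite{kudeyt}, and proved for a class of gradient systems~\cite{polyanskiy}.

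The closest work to ours is that of Tripathi, Kudeyt, G\"ok\c{c}en, \c{S}ahin and Karabacak~\cite{source}, which builds on~\cite{tripathi2026}. For $d$ oscillators with coupling function $g(x)=\sum_{l=1}^L\alpha_l\sin(lx+\beta_l)$, where $\alpha_l>0$ and $|\beta_l|<\pi/2$, their main theorem~\cite[Theorem~2]{source} states that the feasibility of a semidefinite program (SDP), indexed by an integer $r\ge1$, implies phase synchronization on open arcs of length
\begin{equation}\label{eq:source}
\min\left\{\frac{\pi}{2r},\ \frac{\pi-2\max_l|\beta_l|}{L}\right\}.
\end{equation}
The condition is a sufficient one, its matrices have size exponential in $d$, and the certified length never exceeds $\pi/2$ or $\pi/L$.

The present work treats the same class of models and seeks the true maximal length $a_d$. An evident obstruction is a locked state in which $d-1$ phases coincide and the last one keeps a fixed distance from them. If $b_d$ is the smallest such distance, then $a_d\le b_d$. We prove that
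\[
a_d=b_d\qquad\text{if } L\le2,\quad\text{or if } d\ge d_0(g),
\]
where $d_0(g)$ is explicit. Arcs shorter than $b_d$ may contain repelling pairs, so this does not follow from the contraction property. In both cases we obtain a necessary and sufficient SDP certificate whose size does not depend on $d$. The restriction cannot be dropped: for every $L\ge3$ and $d\ge3$, some $g$ in the class has $a_d<b_d$. To cover such systems as well, we adapt the discounting technique of Korda, Henrion and Jones~\cite{korda} and obtain a hierarchy of SDPs that is necessary and sufficient for all $d$ and $L$. For the two examples of~\cite{source}, the certified lengths $\pi/2$ and $\pi/4$ are replaced by the exact ones, approximately $2.867$ and $2.586$.

Sect.~\ref{sec:notation} fixes the notation, and Sect.~\ref{sec:model} introduces the model and the number $b_d$. In Sect.~\ref{sec:arcs}, Theorem~\ref{thm:free} gives the best length that does not depend on the amplitudes, Theorems~\ref{thm:large} and~\ref{thm:two} prove $a_d=b_d$ in the two cases above, and Theorem~\ref{thm:counter} gives the counterexamples. The certificates are Theorems~\ref{thm:main} and~\ref{thm:hierarchy} in Sect.~\ref{sec:sdp}. Examples follow in Sect.~\ref{sec:examples}, and Sect.~\ref{sec:conc} concludes.

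\section{Notations and Definitions}\label{sec:notation}

We write $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$. A \emph{lift} of $\bth\in\mathbb{T}^d$ is a vector in $\mathbb{R}^d$ that reduces to $\bth$ modulo $2\pi$. For a real symmetric matrix $G$, the notation $G>0$ ($G\ge0$) means that $G$ is positive definite (semidefinite). A trigonometric polynomial is a \emph{sum of squares} if it is a finite sum of squares of real trigonometric polynomials.

\begin{definition}[Arcs, cf.~\cite{dorfler2011}]
For $a>0$, the open arc $\arc_d(a)$ consists of the points of $\mathbb{T}^d$ that have a lift with $\max_k\theta_k-\min_k\theta_k<a$. The closed arc $\overline{\arc_d(a)}$ is defined by the corresponding weak inequality.
\end{definition}

For $a\le\pi/2$, which covers~\eqref{eq:source}, membership in $\arc_d(a)$ is equivalent to all pairwise distances on $\mathbb{T}$ being less than $a$. For $a>2\pi/3$ the pairwise condition would also admit three equally spaced phases, which is why we use lifts.

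\section{Kuramoto Model with General Coupling}\label{sec:model}

Throughout, $d\ge2$ and we consider
\begin{equation}\label{eq:system}
\dot\theta_k=\omega+K\sum_{c=1}^d g(\theta_c-\theta_k),\quad k=1,\dots,d,\qquad g(x)=\sum_{l=1}^L\alpha_l\sin(lx+\beta_l),
\end{equation}
with $K>0$, $\alpha_l>0$ and $|\beta_l|<\pi/2$. Rescaling time, we take $K=1$. The system \emph{synchronizes in} a set if every solution starting there satisfies $\theta_i(t)-\theta_j(t)\to0$ in $\mathbb{T}$ for all $i,j$. This is the local phase synchronization of~\cite{source}. The quantity we study is
\[
a_d\coloneqq\sup\{a>0:\ \text{system~\eqref{eq:system} synchronizes in }\arc_d(a)\}.
\]

Put $A_l=\alpha_l\cos\beta_l$ and $B_l=\alpha_l\sin\beta_l$. The assumptions on $g$ say exactly that $A_l>0$ for all $l$. Phase differences depend only on $h\coloneqq g-g(0)$, whose odd and even parts are
\[
\ho(x)=\sum_{l=1}^LA_l\sin lx,\qquad \he(x)=\sum_{l=1}^LB_l(\cos lx-1).
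\]
We also set
\[
p(x)=h(x)=\ho(x)+\he(x),\qquad q(x)=-h(-x)=\ho(x)-\he(x),\qquad n=\max\{0,-p,-q\}.
\]
Thus $p(x)$ and $q(x)$ measure the attraction towards an oscillator at distance $x$ ahead and behind, and $n=\max\{0,|\he|-\ho\}$ measures repulsion. Note that
\begin{equation}\label{eq:sigma}
p'(0)=q'(0)=\sigma\coloneqq\sum_l lA_l>0,\qquad |p''|,\ |q''|\le M\coloneqq\sum_l l^2\alpha_l .
\end{equation}

\subsection{Solitary States and an Upper Bound}

The sets $\{\theta_i=\theta_j\}$ are invariant under~\eqref{eq:system}. On the invariant set $\theta_2=\dots=\theta_d=\theta_1+x$, the system reduces to a case of the familiar two-cluster equation~\cite{hansel,ashwin2016},
\begin{equation}\label{eq:H}
\dot x=-H_d(x),\qquad H_d(x)\coloneqq(d-1)h(x)-h(-x)=d\,\ho(x)+(d-2)\,\he(x).
\end{equation}
Following~\cite{maistrenko}, we call its equilibria $x\notin2\pi\mathbb{Z}$ \emph{solitary states}. Let
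\[
b_d\coloneqq\min\{|x|:\ x\in\mathbb{R}\setminus\{0\},\ H_d(x)=0\}.
\]

\begin{lemma}\label{lem:upper}
We have $0<b_d\le\pi$, and the system does not synchronize in $\overline{\arc_d(b_d)}$. In particular $a_d\le b_d$. For $a>0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $a<b_d$;
\item $d\,\ho(x)>(d-2)|\he(x)|$ for all $x\in(0,a]$;
\item $2\ho(x)>(d-2)\,n(x)$ for all $x\in(0,a]$.
\end{enumerate}
Consequently, $b_d$ is nonincreasing in $d$.
\end{lemma}

\begin{proof}
Since $H_d(0)=0$ and $H_d'(0)=d\sigma>0$, the periodic function $H_d$ is positive just to the right of $0$ and negative just to the left of $2\pi$. It therefore vanishes somewhere in $(0,2\pi)$, and periodicity gives $0<b_d\le\pi$. A solitary state with $|x|=b_d$ lies in $\overline{\arc_d(b_d)}$ and does not synchronize.

Condition (i) says that $H_d(x)>0>H_d(-x)$ on $(0,a]$, which is (ii). The inequality in (ii) can be written as $2\ho>(d-2)(|\he|-\ho)$, and it forces $\ho>0$. Hence it is equivalent to the one in (iii). The last claim follows from (iii), because $n\ge0$.
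\end{proof}

\section{The Longest Arc of Synchronization}\label{sec:arcs}

We start from the phase diameter, as in~\cite{ha2010} and~\cite[Theorem~1]{source}. The latter result requires each oscillator to contribute to the contraction. Here the attraction between the two extreme oscillators is allowed to compensate for repulsion by the others. For $x,y\ge0$, define
\begin{equation}\label{eq:Delta}
\Delta(x,y)\coloneqq2\ho(x+y)+(d-2)\bigl(p(x)+q(y)\bigr).
\end{equation}

\begin{lemma}\label{lem:diam}
If $\Delta(x,y)>0$ for all $x,y\ge0$ with $0<x+y<a$, then $\arc_d(a)$ is forward-invariant and $a_d\ge a$.
\end{lemma}

\begin{proof}
Lift a solution starting in $\arc_d(a)$ and relabel so that $\theta_1\le\dots\le\theta_d$ and $D\coloneqq\theta_d-\theta_1<a$ at time $0$. The order is preserved, because the hyperplanes $\{\theta_i=\theta_j\}$ are invariant. With $x_c=\theta_c-\theta_1$ and $y_c=\theta_d-\theta_c$,
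\[
\dot D=-\sum_{c=1}^d\bigl(p(x_c)+q(y_c)\bigr)=-2\ho(D)-\sum_{c=2}^{d-1}\bigl(p(x_c)+q(y_c)\bigr)\le-\min_{0\le x\le D}\Delta(x,D-x).
\]
The minimum is a continuous function of $D$ that is positive on $(0,a)$. Hence $D(t)$ decreases to $0$.
\end{proof}

Our first result shows that synchronization on the arc~\eqref{eq:source} needs no certificate, and identifies the best length that can be stated without knowing the amplitudes.

\begin{theorem}\label{thm:free}
Let
\[
\gamma_l=\arctan\Bigl(\frac{d-2}{d}\tan|\beta_l|\Bigr),\qquad a_d^\circ=\min_{1\le l\le L}\frac{\pi-2\gamma_l}{l}.
\]
Then $a_d\ge a_d^\circ$. For fixed $d$ and $\beta_1,\dots,\beta_L$, the infimum of $a_d$ over all positive amplitudes equals $a_d^\circ$.
\end{theorem}

\begin{proof}
Write $x=u+v$ and $y=u-v$, with $|v|\le u$ and $0<2u<a_d^\circ$. Since $p(x)+q(y)=g(v+u)-g(v-u)$,
\[
\Delta(x,y)=\sum_{l=1}^L2\alpha_l\sin(lu)\bigl[2\cos\beta_l\cos(lu)+(d-2)\cos(lv+\beta_l)\bigr].
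\]
We have $0<lu<\pi/2-\gamma_l$ and $|lv+\beta_l|\le lu+|\beta_l|<\pi$. So the $l$th bracket is at least
\[
d\cos\beta_l\cos(lu)-(d-2)\sin|\beta_l|\sin(lu)=d\cos\beta_l\,\frac{\cos(lu+\gamma_l)}{\cos\gamma_l}>0,
\]
and Lemma~\ref{lem:diam} gives $a_d\ge a_d^\circ$.

Now choose $l$ attaining the minimum, put $\alpha_l=1$, and let the other amplitudes tend to $0$. Then $H_d$ converges uniformly to
\[
2\sin(lx/2)\bigl[d\cos\beta_l\cos(lx/2)-(d-2)\sin\beta_l\sin(lx/2)\bigr],
\]
which changes sign at $a_d^\circ$ or at $-a_d^\circ$. Thus $\limsup a_d\le\limsup b_d\le a_d^\circ$.
\end{proof}

Since $\gamma_l\le|\beta_l|$, the length $a_d^\circ$ is at least~\eqref{eq:source}, and it is strictly larger if some $\beta_l\ne0$. We now turn to the exact value of $a_d$ for a given $g$.

\subsection{Any Number of Harmonics and Many Oscillators}

Let $\rho$ be the largest number in $(0,\pi]$ such that $p\ge0$ and $q\ge0$ on $[0,\rho]$. It exists by~\eqref{eq:sigma}. Define
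\begin{equation}\label{eq:d0}
d_0(g)\coloneqq\min\{d\ge2:\ b_d\le\rho+\sigma/M\}.
\end{equation}
This number is finite. Indeed, if $\rho+\sigma/M\ge\pi$, then $d_0(g)=2$. Otherwise, the maximality of $\rho$ gives a point $s\in(\rho,\rho+\sigma/M]$ with $n(s)>0$. For any such $s$, Lemma~\ref{lem:upper}(iii) shows that $b_d\le s$ as soon as $(d-2)n(s)\ge2\ho(s)$, so
\[
d_0(g)\le2+\max\bigl\{0,\lceil2\ho(s)/n(s)\rceil\bigr\}.
\]

\begin{theorem}\label{thm:large}
For all $d$ and $L$, we have $a_d\ge\min\{b_d,\rho+\sigma/M\}$. In particular, $a_d=b_d$ for every $d\ge d_0(g)$.
\end{theorem}

\begin{proof}
Let $x,y\ge0$ and $D=x+y\le\rho+\sigma/M$. We claim that
\begin{equation}\label{eq:endpoint}
p(x)+q(y)\ge-n(D).
\end{equation}
This is clear if $p(x)\ge0$ and $q(y)\ge0$. Suppose that $p(x)<0$. Then $x>\rho$, and since $p(\rho)\ge0$, the derivative $p'$ is negative at some point of $(\rho,x)$. By~\eqref{eq:sigma}, every $s\in[x,D]$ satisfies
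\[
p'(s)\le M(s-\rho),\qquad q'(D-s)\ge\sigma-M(D-s).
\]
Therefore
\[
\frac{\mathrm{d}}{\mathrm{d}s}\bigl(p(s)+q(D-s)\bigr)\le M(D-\rho)-\sigma\le0\qquad\text{on }[x,D],
\]
and $p(x)+q(y)\ge p(D)+q(0)\ge-n(D)$. If $q(y)<0$, the same argument applies with $(p,x)$ and $(q,y)$ exchanged. This proves~\eqref{eq:endpoint}.

If also $0<D<b_d$, then $\Delta(x,y)\ge2\ho(D)-(d-2)n(D)>0$ by Lemma~\ref{lem:upper}(iii). Lemma~\ref{lem:diam} gives the first assertion. The second follows because $a_d\le b_d$ and $b_d$ is nonincreasing in $d$.
\end{proof}

\subsection{Two Harmonics and Any Number of Oscillators}

\begin{theorem}\label{thm:two}
If $L\le2$, then $a_d=b_d$ for every $d\ge2$.
\end{theorem}

\begin{proof}
We must show that $a_d\ge b_d$. We use only $A_1>0$ and $A_2\ge0$, so $L=1$ is included by setting $A_2=B_2=0$. For $d=2$ we have $\Delta(x,y)=2\ho(x+y)$, and Lemmas~\ref{lem:upper} and~\ref{lem:diam} apply directly.

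\medskip
\noindent\emph{The case $d\ge4$.} Put $\kappa=d/(d-2)\in(1,2]$. Let $x=u+v$ and $y=u-v$, with $|v|\le u$ and $0<2u<b_d$. By Lemma~\ref{lem:diam}, it suffices to prove $\Delta(x,y)>0$. Set
\[
U=\cos u,\qquad V=\cos v,\qquad A=A_1+2A_2(2UV-1),\qquad B=B_1+4B_2UV.
\]
Since $b_d\le\pi$, we have $0<U\le V\le1$ and $U<1$. The addition formulas give
\begin{align*}
\ho(x+y)&=2\sin u\cdot U\bigl[A-4A_2U(V-U)\bigr],\\
\ho(x)+\ho(y)&=2\sin u\,\bigl[VA+2A_2(V-U)\bigr],\\
\he(x)-\he(y)&=-2B\sin u\sin v.
\end{align*}
As $2/(d-2)=\kappa-1$, it follows that
\begin{equation}\label{eq:Delta2}
\frac{\Delta(x,y)}{2(d-2)\sin u}=\bigl((\kappa-1)U+V\bigr)A+2A_2(V-U)\bigl(1-2(\kappa-1)U^2\bigr)-B\sin v .
\end{equation}

We bound $B$ by applying Lemma~\ref{lem:upper}(ii) at a suitable intermediate gap. Since $U^2\le UV<1$, there is $s\in(0,u]$ with $\cos^2s=UV$. For this $s$,
\[
\ho(2s)=2A\sin s\cos s,\qquad \he(2s)=-2B\sin^2s .
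\]
As $2s<b_d$, we obtain $|B|<\kappa A\cot s$, and in particular $A>0$. Let $\nu=|\sin v|\cot s$, so that
\[
\nu^2=\frac{UV(1-V^2)}{1-UV}\le UV .
\]
The right-hand side of~\eqref{eq:Delta2} is then at least
\[
E\coloneqq\bigl((\kappa-1)U+V-\kappa\nu\bigr)A+2A_2(V-U)\bigl(1-2(\kappa-1)U^2\bigr),
\]
and it is strictly larger if $\nu\ne0$. It remains to show that $E\ge0$, with $E>0$ if $\nu=0$.

Suppose that $2U^2\le1$. The second term of $E$ is nonnegative, because $\kappa\le2$. For the first term,
\[
(\kappa-1)U+V=\frac\kappa2(U+V)+\Bigl(1-\frac\kappa2\Bigr)(V-U)\ge\kappa\sqrt{UV}\ge\kappa\nu,
\]
and the last inequality is strict if $\nu=0$.

Suppose that $2U^2>1$. Then $V(U+V)>1$, so
\[
(1-UV)(U^2-\nu^2)=U(V-U)\bigl(V(U+V)-1\bigr)\ge0,
\]
that is, $\nu\le U$. Replacing $\nu$ by $U$ in $E$ gives
\[
E\ge(V-U)\bigl[A_1+4A_2U\bigl(V-(\kappa-1)U\bigr)\bigr]\ge0,
\]
where the first inequality is strict if $\nu=0$. This settles the case $d\ge4$.

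\medskip
\noindent\emph{The case $d=3$.} Now $\kappa=3$ and the preceding estimates do not apply. We use the order parameter in place of the diameter. Let
\[
z_k=\mathrm{e}^{\ii\theta_k},\qquad Z_l=z_1^l+z_2^l+z_3^l,\qquad R=|Z_1|^2,\qquad w=X+\ii Y=\frac{Z_1^3}{z_1z_2z_3},
\]
and $\zeta_l=A_l+\ii B_l$. The system reads $\dot\theta_k=\omega+\im(\zeta_1Z_1\bar z_k+\zeta_2Z_2\bar z_k^2)$, whence
\[
\dot R=\re\bigl(3\zeta_1R+(\zeta_2-\bar\zeta_1)\bar Z_1^2Z_2-\bar\zeta_2\bar Z_1\bar Z_2Z_3\bigr).
\]
The quantities $R$, $w$ and $\dot R$ are unchanged by a common rotation of the phases, so to evaluate them we may assume $z_1z_2z_3=1$. The $z_k$ are then the roots of $z^3-Z_1z^2+\bar Z_1z-1$. Newton's identities give $Z_2=Z_1^2-2\bar Z_1$ and $Z_3=w-3R+3$. Thus $\bar Z_1^2Z_2=R^2-2\bar w$ and $\bar Z_1\bar Z_2=\bar w-2R$. Using $|w|^2=R^3$, we get
\begin{equation}\label{eq:Rdot}
\dot R=\ell_R(w)\coloneqq A_1(2X+3R-R^2)+A_2(R-1)(5X-R^2-6R)-\bigl(2B_1+(R-1)B_2\bigr)Y .
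\end{equation}
The discriminant of the cubic is $R^2+18R-27-8X$. Since $(z_i-z_j)^2=-z_iz_j|z_i-z_j|^2$, it also equals $-\prod_{i<j}|z_i-z_j|^2$. Hence every configuration satisfies
\begin{equation}\label{eq:disc}
X\ge X_R\coloneqq\frac{R^2+18R-27}{8},
\end{equation}
with equality when two phases coincide.

We claim that $\dot R>0$ whenever $5+4\cos b_3<R<9$. Fix such a value, write it as $R=5+4\cos x$ with $0<x<b_3$, and put $r=\sqrt R>1$. Then $w$ lies on the circle $\Gamma=\{|w|=r^3\}$, and $\ell_R$ is a real affine function on $\mathbb{C}$. The two configurations $\theta_2=\theta_3=\theta_1\pm x$ have this value of $R$. Their values $w_\pm$ of $w$ are conjugate and have real part $X_R$, so they make up $\Gamma\cap\{\re w=X_R\}$. By~\eqref{eq:H},
\[
\ell_R(w_\pm)=4\sin(\pm x)\,H_3(\pm x)>0 .
\]
On the other hand, by~\eqref{eq:Rdot},
\[
\ell_R(-r^3)=-A_1r^2(r-1)(r+3)-A_2(r^2-1)(5r^3+r^4+6r^2)<0 .
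\]
The set $\Gamma\cap\{\ell_R\le0\}$ is the intersection of a circle with a closed half-plane, so it is connected. It contains the leftmost point $-r^3$ of $\Gamma$ and misses the line $\re w=X_R$. It therefore lies in $\{\re w<X_R\}$, which contains the value $w$ of no configuration, by~\eqref{eq:disc}. The claim follows.

Finally, take a point of $\arc_3(b_3)$, with consecutive gaps $u+v$ and $u-v$, where $|v|\le u$ and $2u<b_3\le\pi$. Then
\[
R=3+2\cos2u+4\cos u\cos v\ge5+4\cos2u>5+4\cos b_3 .
\]
By the claim and compactness, $R(t)\to9$ along its solution. Since $R=3+2\sum_{i<j}\cos(\theta_i-\theta_j)$, the solution synchronizes.
\end{proof}

\subsection{Three Harmonics and a Second Obstruction}

From three harmonics on, a state with three clusters can shorten the arc.

\begin{theorem}\label{thm:counter}
For every $L\ge3$ and every $d\ge3$, there is a coupling function as in~\eqref{eq:system} with $a_d<b_d=\pi$.
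\end{theorem}

\begin{proof}
For small $\varepsilon>0$, let
\[
f(x)=\sin x\,\sin(x-\pi/3)\,\sin(x-\pi/3-\varepsilon).
\]
Then $f(0)=0$ and $f(x+\pi)=-f(x)$, so $f$ contains only the first and third harmonics. At $\varepsilon=0$, the coefficients of $\sin x$ and $\sin3x$ in $f$ are $3/8$ and $1/8$, we have $f'(-\pi/3)=-3/8$, and
\[
\frac{(d-1)f(x)-f(-x)}{\sin x}=(d-1)\sin^2(x-\pi/3)+\sin^2(x+\pi/3)>0\quad\text{on }\mathbb{T}.
\]
This quotient is a trigonometric polynomial that depends continuously on $\varepsilon$. Fix $\varepsilon>0$ so small that all these signs persist. Then $\mu_-\coloneqq f'(-\pi/3)$ and $\mu_+\coloneqq f'(\pi/3)=-\frac{\sqrt3}{2}\sin\varepsilon$ are both negative.

Consider first the system with coupling function $f$, and put $m=d-2$. On the invariant set $\theta_2=\dots=\theta_{d-1}=\theta_1+x$, $\theta_d=\theta_1+D$, it reduces to
\begin{align*}
\dot x&=f(-x)+f(D-x)-mf(x)-f(D),\\
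\dot D&=f(-D)+mf(x-D)-mf(x)-f(D).
\end{align*}
The point $(x,D)=(\pi/3,\pi)$ is an equilibrium, with Jacobian matrix
\[
\begin{pmatrix}-m\mu_+&f'(0)-\mu_-\\-2m\mu_+&2f'(0)+m\mu_+\end{pmatrix}.
\]
The determinant is $-m\mu_+(m\mu_++2\mu_-)<0$, so the equilibrium is a hyperbolic saddle. The lower left entry is nonzero, so $(1,0)^\top$ is not an eigenvector. The local stable manifold therefore crosses the line $D=\pi$ transversally and meets the open set $\{0<x<D<\pi\}$.

Now let $g(x)=f(x)+\eta\sum_{l=1}^L\sin lx$ with $\eta>0$. All $A_l$ are positive, so $g$ is as in~\eqref{eq:system}. Since $|\sin lx|\le l|\sin x|$, the trigonometric polynomial $H_d(x)/\sin x$ is positive for small $\eta$, and so $b_d=\pi$. A hyperbolic equilibrium and its local stable manifold vary continuously under $C^1$-small perturbations of the vector field~\cite[Chapter~2]{palis}. For small $\eta$, some point with $0<x<D<\pi$ thus converges to an equilibrium near $(\pi/3,\pi)$. It does not synchronize, so $a_d\le D<\pi$.
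\end{proof}

In particular, for $L\ge3$ the threshold in Theorem~\ref{thm:large} cannot be replaced by one that depends on $L$ alone.

\section{SDP Certificates for Synchronization on Arcs}\label{sec:sdp}

We use two classical descriptions of positive polynomials.

\begin{lemma}[Markov--Luk\'acs, {\cite[Theorem~1.21.1]{szego}}]\label{lem:ML}
Let $\tau>0$. A real polynomial of degree at most $2L-1$ that is nonnegative on $[-\tau,\tau]$ can be written as $(\tau+\xi)S_+(\xi)+(\tau-\xi)S_-(\xi)$, where $S_\pm$ are sums of squares of polynomials of degree at most $L-1$.
\end{lemma}

For even degree, the classical form is $P_1^2+(\tau^2-\xi^2)P_2^2$. Multiplication by $1=\bigl((\tau+\xi)+(\tau-\xi)\bigr)/(2\tau)$ brings it to the form stated.

\begin{lemma}[Putinar~\cite{putinar}; see also~\cite{dumitrescu}]\label{lem:putinar}
Let $P,Q_1,\dots,Q_m$ be real trigonometric polynomials on a torus. If $P>0$ on $\{Q_1\ge0,\dots,Q_m\ge0\}$, then $P=S_0+\sum_jS_jQ_j$ for some sums of squares $S_0,\dots,S_m$.
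\end{lemma}

The substitution $\xi=\tan(x/2)$ gives $\mathrm{e}^{\ii x}=(1+\ii\xi)^2/(1+\xi^2)$. Hence $H_d(x)=\xi P_d(\xi)/(1+\xi^2)^L$, where
\begin{equation}\label{eq:P}
P_d(\xi)=\frac1\xi\sum_{l=1}^L(1+\xi^2)^{L-l}\Bigl[dA_l\im(1+\ii\xi)^{2l}+(d-2)B_l\bigl(\re(1+\ii\xi)^{2l}-(1+\xi^2)^l\bigr)\Bigr].
\end{equation}
This is a polynomial $\sum_{k=0}^{2L-1}P_{d,k}\,\xi^k$ with $P_d(0)=2d\sigma>0$. For a matrix $G=(G_{ij})_{i,j=0}^{L-1}$, let $\mathscr{H}_k(G)=\sum_{i+j=k}G_{ij}$, an empty sum being zero. We can now state the main result.

\begin{theorem}[Exact certificate of size independent of $d$]\label{thm:main}
Suppose that $L\le2$, or that $d\ge d_0(g)$ with $d_0(g)$ as in~\eqref{eq:d0}. Let $0<a<\pi$ and $\tau=\tan(a/2)$. Then system~\eqref{eq:system} synchronizes in $\overline{\arc_d(a)}$ if and only if there are real symmetric $L\times L$ matrices $G_+>0$ and $G_->0$ such that
\begin{equation}\label{eq:sdp}
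\tau\,\mathscr{H}_k(G_++G_-)+\mathscr{H}_{k-1}(G_+-G_-)=P_{d,k},\qquad k=0,\dots,2L-1 .
\end{equation}
The ``only if'' part holds for all $d$ and $L$. For every $L\ge3$ and $d\ge3$, there are $g$ and $a$ for which the ``if'' part fails.
\end{theorem}

\begin{proof}
We first show that, for all $d$ and $L$, the problem is feasible if and only if $a<b_d$. Since $P_d(0)>0$, the inequality $a<b_d$ holds exactly when $P_d>0$ on $[-\tau,\tau]$. With $z(\xi)=(1,\xi,\dots,\xi^{L-1})^\top$, the equations~\eqref{eq:sdp} say that
\begin{equation}\label{eq:gram}
P_d(\xi)=(\tau+\xi)\,z(\xi)^\top G_+z(\xi)+(\tau-\xi)\,z(\xi)^\top G_-z(\xi).
\end{equation}
If $G_\pm>0$, the right-hand side is positive on $[-\tau,\tau]$. Conversely, let $P_d>0$ on this interval. Then $P_d-2\tau\varepsilon\,z^\top z$ is nonnegative there for some $\varepsilon>0$. By Lemma~\ref{lem:ML}, it has the form of the right-hand side of~\eqref{eq:gram} with matrices $G_\pm'\ge0$. The matrices $G_\pm=G_\pm'+\varepsilon I$ are positive definite and satisfy~\eqref{eq:gram}.

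If the system synchronizes in $\overline{\arc_d(a)}$, then $a<b_d$ by Lemma~\ref{lem:upper}, so the problem is feasible. If the problem is feasible and $L\le2$ or $d\ge d_0(g)$, then $a<b_d=a_d$ by Theorem~\ref{thm:two} or Theorem~\ref{thm:large}, so the system synchronizes in $\overline{\arc_d(a)}$. For the last assertion, take $g$ from Theorem~\ref{thm:counter} and any $a\in(a_d,\pi)$.
\end{proof}

\begin{remark}\label{rem:root}
To test~\eqref{eq:sdp} with a solver, maximize $\varepsilon$ subject to~\eqref{eq:sdp} and $G_\pm-\varepsilon I\ge0$, and check that the optimum is positive. Under the hypothesis of Theorem~\ref{thm:main}, one can also read off $a_d=2\arctan\xi_*$, where $\xi_*$ is the smallest modulus of a real root of $P_d$, and $a_d=\pi$ if there is no real root. For $L=2$ this requires only the cubic
\begin{equation}\label{eq:cubic}
\tfrac12P_d(\xi)=d\bigl[(A_1+2A_2)+(A_1-2A_2)\xi^2\bigr]-(d-2)\bigl[(B_1+4B_2)\xi+B_1\xi^3\bigr].
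\end{equation}
\end{remark}

For a given $g$, Theorem~\ref{thm:main} leaves out at most finitely many values of $d$. To cover them, we pass to the phase differences $\varphi_c=\theta_c-\theta_d$, as in~\cite{source}. With $\varphi_d=0$, they obey $\dot\bph=\tF(\bph)$ on $\mathbb{T}^{d-1}$, where
\[
\widetilde F_c(\bph)=\sum_{j=1}^d\bigl(h(\varphi_j-\varphi_c)-h(\varphi_j)\bigr).
\]
Put $\lambda=1+3d\sum_ll\alpha_l$ and, for $c=1,\dots,d-1$,
\[
Q_c(\bph)=\cos\Bigl(\varphi_c-\frac a2\Bigr)-\cos\frac a2,\qquad Q_0(\bph)=\sum_{j=1}^{d-1}(1-\cos\varphi_j)-\Bigl(1-\cos\frac{a_d^\circ}{2}\Bigr).
\]
The next certificate combines the discounted inequality of~\cite{korda} with the target set supplied by Theorem~\ref{thm:free}. The necessity proof follows the usual route of approximating a smooth certificate by a polynomial one, as in~\cite{korda,peet}. The arc is not required to be forward-invariant.

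\begin{theorem}[Complete hierarchy]\label{thm:hierarchy}
Let $d\ge2$, $L\ge1$ and $0<a<\pi$. System~\eqref{eq:system} synchronizes in $\overline{\arc_d(a)}$ if and only if there are a real trigonometric polynomial $W$ and sums of squares $S_0,\dots,S_{d-1},T_0,T_1$ on $\mathbb{T}^{d-1}$ such that
\begin{equation}\label{eq:hier}
W-1=S_0+\sum_{c=1}^{d-1}S_cQ_c,\qquad \Grad W\cdot\tF-\lambda W=T_0+T_1Q_0 .
\end{equation}
For each bound on the degrees, \eqref{eq:hier} is an SDP feasibility problem.
\end{theorem}

\begin{proof}
The identities are linear in the coefficients of $W$ and in the positive semidefinite Gram matrices of the sums of squares, which gives the last sentence.

Let $\mathcal{X}=\{Q_1\ge0,\dots,Q_{d-1}\ge0\}=[0,a]^{d-1}$ and $\mathcal{U}=\{Q_0<0\}$. We may relabel the oscillators so that $\theta_d$ comes first on the arc. Synchronization in $\overline{\arc_d(a)}$ is therefore equivalent to convergence to $\boldsymbol0$ of all solutions of $\dot\bph=\tF(\bph)$ starting in $\mathcal{X}$. The set $\mathcal{U}$ is an open neighbourhood of $\boldsymbol0$ on which $|\varphi_c|<a_d^\circ/2$ for all $c$. By Theorem~\ref{thm:free}, every solution that enters $\mathcal{U}$ converges to $\boldsymbol0$.

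Suppose that~\eqref{eq:hier} holds. Then $W\ge1$ on $\mathcal{X}$, and $\dot W\ge\lambda W$ outside $\mathcal{U}$. A solution that starts in $\mathcal{X}$ and never enters $\mathcal{U}$ would satisfy $W(\bph(t))\ge\mathrm{e}^{\lambda t}$, which is impossible because $W$ is bounded.

Conversely, suppose that all solutions starting in $\mathcal{X}$ converge to $\boldsymbol0$. Choose a smooth function $\chi\ge0$ supported in $\mathcal{U}$ with $\chi(\boldsymbol0)>0$. With $\Phi_t$ the flow of $\tF$, set
\[
J(\bph)=\int_0^\infty\mathrm{e}^{-\lambda t}\chi\bigl(\Phi_t(\bph)\bigr)\,\mathrm{d}t .
\]
The absolute row sums of the Jacobian of $\tF$ are at most $\lambda-1$, so $\|D\Phi_t\|_\infty\le\mathrm{e}^{(\lambda-1)t}$. Hence $J$ is $C^1$, and differentiation along the flow gives $\Grad J\cdot\tF=\lambda J-\chi$. By assumption, $J$ is positive on the compact set $\mathcal{X}$. The function $J_1=3J/\min_{\mathcal{X}}J-1$ thus satisfies
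\[
J_1\ge2\ \text{ on }\mathcal{X},\qquad \Grad J_1\cdot\tF-\lambda J_1=\lambda\ \text{ on }\{Q_0\ge0\}.
\]
The Fej\'er means of $J_1$ converge to it in $C^1$. One of them, say $W$, satisfies $W-1>0$ on $\mathcal{X}$ and $\Grad W\cdot\tF-\lambda W>0$ on $\{Q_0\ge0\}$. Two applications of Lemma~\ref{lem:putinar} give~\eqref{eq:hier}.
\end{proof}

Restricting to $a<\pi$ loses nothing in either theorem, since by Lemma~\ref{lem:upper} the system never synchronizes in $\overline{\arc_d(\pi)}$.

\section{Examples}\label{sec:examples}

The first two coupling functions are those of~\cite[Sect.~6]{source}, where $d=3$. Decimal values are rounded.

\begin{example}
Let $g(x)=4\sin(x+\pi/8)$, for which $\arc_3(\pi/2)$ is certified in~\cite{source}. By Theorem~\ref{thm:two},
\[
a_d=\pi-2\arctan\Bigl(\frac{d-2}{d}\tan\frac\pi8\Bigr)\qquad\text{for all }d\ge2 .
\]
In particular, $a_3\approx2.867$.
\end{example}

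\begin{example}
Let $g(x)=4\sin(x+\pi/8)+2\sin(2x-\pi/4)$. In~\cite{source}, $\arc_3(\pi/4)$ is certified with Gram matrices of size up to $25$. For $d=3$, the cubic~\eqref{eq:cubic} is
\[
19.572+4.126\,\xi+2.601\,\xi^2-1.531\,\xi^3 .
\]
Its only real root is $\xi_*\approx3.507$, so $a_3\approx2.586$. As $d\to\infty$, the polynomial $P_d/(2d)$ tends to $6.524+4.126\,\xi+0.867\,\xi^2-1.531\,\xi^3$. This cubic has a single real root, which is simple and equals $\tan(3\pi/8)$ because $g(3\pi/4)=g(0)$. Hence $a_d$ decreases to $3\pi/4$. For every $d$, each closed arc of length less than $a_d$ is certified by two $2\times2$ matrices.
\end{example}

\begin{example}
Let $g(x)=8\sin(x+\pi/6)+\sin2x+\frac13\sin3x$, for which~\eqref{eq:source} is at most $2\pi/9\approx0.698$. On $(0,\pi)$,
\[
\frac{\ho(x)}{\sin x}=4\sqrt3+2\cos x+\frac{4\cos^2x-1}{3},\qquad \frac{|\he(x)|}{\sin x}=4\tan\frac x2 .
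\]
The first quotient always exceeds $5.8$, and the second is below $5.6$ on $(0,1.9]$. Thus $\rho\ge1.9$. Also $\sigma/M=(4\sqrt3+3)/15>0.66$. At $x=2.5$ the two quotients are $5.85$ and $12.04$, so Lemma~\ref{lem:upper}(ii) gives $b_4\le2.5<\rho+\sigma/M$. Hence $d_0(g)\le4$, and Theorem~\ref{thm:main} applies to every $d\ge4$. For instance, $a_4\approx2.48$.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

For the model~\eqref{eq:system}, the longest arc of synchronization ends at the first solitary state if there are at most two harmonics (Theorem~\ref{thm:two}) or at least $d_0(g)$ oscillators (Theorem~\ref{thm:large}). In these cases the sufficient condition of~\cite{source} is replaced by a necessary and sufficient SDP whose size depends only on the number of harmonics (Theorem~\ref{thm:main}). With three or more harmonics and fewer oscillators, the stable manifold of a three-cluster state can enter a shorter arc (Theorem~\ref{thm:counter}). The hierarchy of Theorem~\ref{thm:hierarchy} still certifies every closed arc on which the system synchronizes, but we have no bound on the degrees that it needs and no closed formula for $a_d$ in that range.

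\end{document}
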